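# Exact Accuracy of the Latin Hypercube Design-based Block Bootstrap for Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latin hypercube design-based block bootstrap divides a $d$-dimensional input region into $m^d$ cubes of side $b$ and fits a Gaussian process model to $m$ of them. Liu (2014) showed that it consistently estimates the distribution of the maximum likelihood estimator. That result gives no rate, and it assumes that all correlations between different cubes tend to zero. Under increasing-domain conditions that do not require this, we derive an explicit expansion of the bootstrap error, uniformly over convex sets. The expansion yields a necessary and sufficient condition for consistency, together with upper and lower bounds. For short-range correlation the error is at most of order $b^{-1}+v_n+m^{-d/2}$, where $v_n=O(1/m)$ measures heterogeneity among the cubes. This order is exact when the loss of correlation at cube boundaries has a first-order effect on the Fisher information. For the product exponential model with $n$ observations, the optimal side is of order $n^{1/(d+2)}$ with a constant mean and $n^{1/(2d)}$ with a linear trend.

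## 1 Introduction

Likelihood inference for a Gaussian process (GP) model requires factorizing an $n\times n$ covariance matrix, which is impractical for a large computer experiment. Liu (2014, Chapter 2) proposed fitting the model only to blocks of data selected by a random Latin hypercube design (LHD; McKay et al., 1979). Zhao et al. (2018) developed this plan into a subagging method for variable selection, and He and Hung (2022) used it to construct predictive distributions. Rios and Lee (2026) review related subsampling methods.

The main result of Liu (2014), Theorem 2.3, states that the bootstrap distribution of the maximum likelihood estimator (MLE) is consistent if $m\to\infty$ and $m=o(n^{1/d})$. It leaves three issues open. First, its assumption (A.3) requires the largest eigenvalue of the off-block part of the correlation matrix to vanish. This eigenvalue is at least the absolute correlation between any two observations in different blocks, so (A.3) fails on a lattice with fixed nonzero neighbor correlation. Second, no rate is given. Third, the choice of block size is posed there as an open problem. To our knowledge, the later literature contains neither a rate for this distributional approximation nor an optimal block size.

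Existing tools do not settle these questions. The Berry–Esseen bound of Loh (1996) for Latin hypercube sampling has order $m^{-1/2}$, which turns out to be much larger than the true error. Optimal block sizes are known for time series (Hall et al., 1995) and for spatial variance estimation, where the optimal side has order $n^{1/(d+2)}$ (Nordman and Lahiri, 2004). These results do not cover the distribution of an MLE computed from an LHD subsample.

We address all three issues. Theorem 1 gives an explicit expansion of the bootstrap error without (A.3). Theorem 2 gives upper and lower bounds, and Corollary 1 characterizes consistency. Theorem 3 shows that after studentization the condition $m=o(n^{1/d})$ can also be dropped.

Our proof compares two independent LHDs applied to the same data. The use of two independent randomizations goes back to Hoeffding (1952); see also Diaconis and Freedman (1984). Klartag and Sodin (2012) showed in another setting that randomized sums can beat the Berry–Esseen rate. Here we first subtract a quadratic Hermite expansion, so that the mean square of the remainder depends on the third moment of the overlap between the two designs.

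Section 2 describes the model and the procedure. Section 3 develops the theory, Section 4 derives optimal block sizes in two examples, and Section 5 discusses the scope of the results.

## 2 Gaussian process modeling with LHD-based subsamples

### 2.1 Gaussian process models

Let $d\ge2$, and let $y\in\mathbb R^n$ contain the outputs at inputs $x_1,\dots,x_n\in(0,l]^d$. The model is
$$y\sim N\big(F\beta,\,K(\theta)\big),\qquad \phi=(\beta,\theta)\in\Theta\subset\mathbb R^p .$$
Here $F$ is a known matrix of regressors, and $\theta$ includes the process variance. The true parameter is $\phi_0=(\beta_0,\theta_0)$.

For $S\subset\{1,\dots,n\}$, the log-likelihood of the observations in $S$ is, up to a constant,
$$\ell_S(\phi)=-\tfrac12\log\det K_S(\theta)-\tfrac12(y_S-F_S\beta)^TK_S(\theta)^{-1}(y_S-F_S\beta).$$
Let $\hat\phi_S$ be any measurable maximizer over $\Theta$. Write $\dot\ell_S=\nabla\ell_S(\phi_0)$ for the score and $I_S(\phi)$ for the Fisher information, with $I_S=I_S(\phi_0)$. The subscript $n$ refers to the full sample.

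### 2.2 The subsampling plan

**Step 1.** Let $b=l/m$. Divide the region into the $M=m^d$ cubes $b(j+(0,1]^d)$, $j\in\{0,\dots,m-1\}^d$. Let $B_j$ be the set of observations in cube $j$, called a block.

**Step 2.** Draw independent uniform permutations $\pi_2,\dots,\pi_d$ of $\{0,\dots,m-1\}$, independently of $y$. Select the $m$ blocks $\pi=\{(r,\pi_2(r),\dots,\pi_d(r)):0\le r<m\}$. Put $S_\pi=\bigcup_{j\in\pi}B_j$ and $\hat\phi^*=\hat\phi_{S_\pi}$.

The blocks may contain different numbers of observations. The mean block size, the sampling fraction and the mean subsample size are
$$k=n/M,\qquad f=m^{1-d},\qquad N=mk=fn .$$
The bootstrap estimates the distribution of $W_n=\sqrt n(\hat\phi_n-\phi_0)$ by the conditional distribution of $W^*=\sqrt N(\hat\phi^*-\hat\phi_n)$. With $P^*$ denoting probability given $y$, its error is
$$\mathcal D_n^{C}=\sup_{A\ \mathrm{convex}}\big|P^*(W^*\in A)-P(W_n\in A)\big| .$$
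Restricting the supremum to lower orthants gives $\mathcal D_n^{O}\le\mathcal D_n^{C}$, the distance used by Liu (2014). Suprema over convex Borel sets can be taken over rational polytopes, so they are measurable.

## 3 Accuracy of the LHD-based block bootstrap estimators

### 3.1 Notations and assumptions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a fixed design, $\|X\|_r$ is the $L^r$ norm over the data and $[X]^\circ$ is $X$ minus its mean over the data. Fix $\gamma>d$ and put
$$\rho_{ss'}=(1+|x_s-x_{s'}|)^{-\gamma},\qquad q_S(\phi)=|F_S(\beta-\beta_0)|^2+\|K_S(\theta)-K_S(\theta_0)\|_F^2 .$$
The following conditions are assumed throughout, with fixed constants $c_0,C_0>0$.

**(B.1)** Distinct inputs are at distance at least $c_0$, and $|B_j|\ge c_0b^d$ for every $j$.

**(B.2)** The entries of $F$ are bounded by $C_0$. On $\Theta$, the matrix $K(\theta)$ is three times continuously differentiable and $\lambda_{\min}(K(\theta))\ge c_0$. The $(s,s')$ entries of $K(\theta)$ and of its derivatives up to order three are bounded in absolute value by $C_0\rho_{ss'}$.

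**(B.3)** $\Theta$ is a fixed compact convex set with $\phi_0$ in its interior, and $q_n(\phi)\ge c_0n|\phi-\phi_0|^2$ on $\Theta$.

Condition (B.1) specifies an increasing domain and gives $|B_j|\asymp k\asymp b^d$. Condition (B.2) requires summable correlations, and (B.3) is an identifiability condition on the full sample. They are uniform versions of the usual conditions for asymptotic normality of the MLE (Mardia and Marshall, 1984; Bachoc, 2014, 2020). They replace assumptions (A.1)–(A.11) of Liu (2014), and we do not claim that those assumptions imply them. Neither stationarity nor a regular grid is needed.

Positive constants $c,C,b_0,m_0$ depend only on $d,p,\gamma,c_0,C_0,\Theta,\phi_0$. We always take $b\ge b_0$, and we take $m\ge m_0$ except in Corollary 1. The letter $L$ denotes a factor $C(\log m)^C$. The values of $c$, $C$ and $L$ may change between occurrences.

Define the normalized scores and information matrices
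$$\begin{aligned}
\xi_j&=k^{-1/2}\dot\ell_{B_j},& U_\pi&=N^{-1/2}\dot\ell_{S_\pi},& U_n&=n^{-1/2}\dot\ell_n,\\
\Xi_j&=k^{-1}I_{B_j},& J_\pi&=N^{-1}I_{S_\pi},& J_n&=n^{-1}I_n ,
\end{aligned}$$
and their blockwise versions
$$\tilde U_\pi=m^{-1/2}\sum_{j\in\pi}\xi_j,\quad \tilde J_\pi=\frac1m\sum_{j\in\pi}\Xi_j,\quad \bar U=M^{-1/2}\sum_j\xi_j,\quad \bar J=\frac1M\sum_j\Xi_j .$$
Put $G_\pi=\tilde J_\pi-\bar J$, so that $E^*G_\pi=0$. The three sources of error are
$$\Delta_n=\|\bar J-J_n\|,\qquad v_n=E^*\|G_\pi\|_F^2,\qquad \Omega=\frac1M\sum_j(\xi_j\xi_j^T-\Xi_j).$$
The first is the effect of cutting correlations at block boundaries. The second is the variation of information between subsamples. It vanishes if $\Xi_j$ is additive in the coordinates of $j$, because an LHD averages additive functions exactly (Stein, 1987). The third is the sampling error of the block scores.

Finally, let
$$\omega=\frac1b\int_0^b(1+h)^{d-\gamma}dh,\qquad r_n=\omega+v_n+m^{-d/2},\qquad e_n=N^{-1/2}+m^{-(d+1)/2}+\sqrt f\,\omega .$$
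We have $c/b\le\omega\le1$ and $\omega\to0$ as $b\to\infty$. If $\gamma>d+1$, then $\omega\asymp1/b$. Since $d\ge2$,
$$f\le m^{-d/2}\le m^{-1},\qquad e_n\le Cm^{-1/2}r_n. \tag{1}$$

We use three published results.

**(F1)** (Jaffard, 1990.) If a matrix indexed by a separated subset of $\mathbb R^d$ is boundedly invertible on $\ell^2$ and has entries $O(\rho_{ss'})$, with $\gamma>d$, then its inverse has entries $O(\rho_{ss'})$.

It follows that $|(K_S(\theta)^{-1})_{ss'}|\le C\rho_{ss'}$ uniformly. Otherwise, a direct sum of counterexamples translated far apart would contradict (F1). Bachoc et al. (2020) use such inverse bounds for GP likelihoods.

**(F2)** (Janson, 1997, Chapter 5.) A polynomial $X$ of degree at most $a$ in Gaussian variables satisfies $\|X\|_r\le(r-1)^{a/2}\|X\|_2$ for $r\ge2$. Hence $P(|X|>\lambda\|X\|_2)\le Ce^{-c\lambda}$ when $a=2$, and $E|X|\ge c\|X\|_2$ when $a=4$.

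**(F3)** (Bhattacharya and Ranga Rao, 1976, Section 3.) The standard Gaussian measure of the $\epsilon$-neighborhood of the boundary of a convex set in $\mathbb R^p$ is at most $C\epsilon$.

### 3.2 Expansion for the LHD-based block bootstrap score

We begin with properties of the design. Call two blocks *compatible* if their indices differ in every coordinate. Distinct incompatible blocks are never selected together. Let $\pi'$ be an independent copy of $\pi$, and let $O=|\pi\cap\pi'|$.

**Lemma 1.** *Write $(m)_r=m(m-1)\cdots(m-r+1)$.*

*(a) Any $r$ pairwise compatible blocks are all selected with probability $p_r=(m)_r^{1-d}$.*

*(b) $EO^3\le5m^{2-d}$ and $P(O\ge r)\le1/r!$.*

*(c) Suppose $h(\pi)$ changes by at most $\delta$ when one permutation is composed with a transposition. Then $\operatorname{Var}^*h\le Cm\delta^2$ and $P^*(|h-E^*h|>x)\le2e^{-cx^2/(m\delta^2)}$.*

*(d) For such $h$, $|E^*(h\mid j,j'\in\pi)-E^*h|\le C\delta$ whenever $j,j'$ are equal or compatible.*

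**Proof.** In (a), $r$ values of each of $d-1$ permutations are prescribed. There are $(m)_r^d$ ordered $r$-tuples of compatible blocks. Hence the $r$th factorial moment of $O$ is $(m)_r^{2-d}\le m^{2-d}\le1$ for $1\le r\le m$, which gives (b).

Part (c) is the martingale argument of Maurey (1979). Reveal the permutation values one at a time. The conditional laws given two choices of the next value are coupled by a transposition, so the martingale increments are at most $\delta$. Orthogonality of the increments and Azuma's inequality give the two bounds.

For (d), force each prescribed value by a transposition. This turns the uniform law into the conditional law and uses at most $2(d-1)$ transpositions. □

A transposition changes two blocks, and $\|\Xi_j\|\le C$. Therefore
$$v_n\le C/m,\qquad P^*(\|G_\pi\|_F>m^{-1/2}\log m)\le Ce^{-c\log^2m}. \tag{2}$$

The next lemma controls the correlations between blocks and takes the place of (A.3).

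**Lemma 2.** *Put $\delta_\pi=\|U_\pi-\tilde U_\pi\|_2$ and $\chi=\|\operatorname{Cov}(U_\pi,U_{\pi'})\|$, where the covariance is over the data.*

*(a) $\Delta_n$, $\|J_\pi-\tilde J_\pi\|$, $\|U_n-\bar U\|_2^2$ and $\|\operatorname{Var}\bar U-\bar J\|$ are all at most $C\omega$.*

*(b) $E^*\delta_\pi^2\le Cf\omega^2$ and $\|J_\pi-\tilde J_\pi\|\le C\delta_\pi$.*

*(c) $\chi\le C(O/m+\omega)$ and $E\chi^3\le C(m^{-d-1}+f\omega^3)$.*

*(d) For nonrandom weights and any coordinates $a,a'$,*
$$\operatorname{Var}\sum_jw_j\xi_{ja}\le C\sum_j w_j^2,\qquad \operatorname{Var}\sum_{j,j'}w_{jj'}\xi_{ja}\xi_{j'a'}\le C\sum_{j,j'}w_{jj'}^2 .$$
*In particular $E\|\Omega\|^2\le C/M$. Also $\operatorname{Var}\Omega_{11}\ge(2\bar J_{11}^2-C/k)/M$.*

**Proof.** Let $\tau_s$ be the sum of $\rho_{ss'}$ over all $s'$ outside the block of $s$. Let $\hat\tau_s$ be the part of this sum coming from compatible blocks, and $\tau_s(S)$ the part coming from $S$. Let $h_{sa}$ be the distance from the $a$th coordinate of $x_s$ to the nearest multiple of $b$.

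By separation, the sum of $\rho_{ss'}$ over $|x_s-x_{s'}|\ge h$ is at most $C(1+h)^{d-\gamma}$. Thus
$$\tau_s\le C\sum_a(1+h_{sa})^{d-\gamma},\qquad \hat\tau_s^2\le C(1+h_{s1})^{d-\gamma}(1+h_{s2})^{d-\gamma}.$$
Each unit cube contains boundedly many inputs, so comparison with integrals gives
$$\sum_{s\in B_j}\tau_s\le Ck\omega,\qquad \sum_{s\in B_j}\hat\tau_s^2\le Ck\omega^2. \tag{3}$$

Put $Z=y-F\beta_0$ and evaluate all matrices at $\theta_0$. The coordinates of $\dot\ell_S$ are those of $F_S^TK_S^{-1}Z_S$, together with $\frac12[Z_S^TK_S^{-1}(\partial_aK_S)K_S^{-1}Z_S]^\circ$. The matrix $I_S$ is block diagonal. Its $\beta$-part is $F_S^TK_S^{-1}F_S$, and its $\theta$-part has entries $\frac12\operatorname{tr}\{K_S^{-1}(\partial_aK_S)K_S^{-1}\partial_{a'}K_S\}$.

Suppose $S$ is a union of blocks. The sums of block scores and of block informations are given by the same formulas after the off-block entries of $K_S$ and $\partial_aK_S$ are deleted. Let $\tilde K_S$ be the result of this deletion in $K_S$. Then
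$$K_S^{-1}-\tilde K_S^{-1}=-K_S^{-1}(K_S-\tilde K_S)\tilde K_S^{-1}.$$
By (F1), all these matrices have bounded absolute row and column sums, and $K_S^{-1}F_S$ and $\tilde K_S^{-1}F_S$ have bounded entries. Replacing one factor at a time yields
$$\Big\|I_S-\sum_{B_j\subset S}I_{B_j}\Big\|\le C\sum_{s\in S}\tau_s(S),\qquad \Big\|\dot\ell_S-\sum_{B_j\subset S}\dot\ell_{B_j}\Big\|_2^2\le C\sum_{s\in S}\tau_s(S)^2. \tag{4}$$
For the first bound, each error term pairs an off-block matrix with a matrix of bounded entries. For the second, use $\operatorname{Var}(u^TZ)\le C|u|^2$ and $\operatorname{Var}(Z^TAZ)\le C\|A\|_F^2$.

Each coordinate of $\dot\ell_S$ has the form $u^TZ$ or $[Z^TAZ]^\circ$. Here $u$ is supported on $S$ and has bounded entries, while $A$ is symmetric, supported on $S\times S$, and has bounded absolute row sums. The covariance of two such variables is $u^TKu'$, $2\operatorname{tr}\{(AKA')K\}$ or zero. Hence
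$$\|\operatorname{Cov}(\dot\ell_S,\dot\ell_{S'})\|\le C\sum_{s\in S,\,s'\in S'}\rho_{ss'}. \tag{5}$$
Part (a) follows from (3)–(5) and $\tau_s\le C$.

For (b), note that $\tau_s(S_\pi)\le\hat\tau_s$ when $s\in S_\pi$, and that $E^*\{1(s\in S_\pi)\tau_s(S_\pi)\}=p_2\hat\tau_s$. Therefore
$$E^*\delta_\pi^2\le CN^{-1}p_2\sum_s\hat\tau_s^2\le Cf\omega^2 .$$
The score formulas give $\operatorname{Cov}(\dot\ell_S,\dot\ell_B)=I_B$ for $B\subset S$. Thus $J_\pi-\tilde J_\pi=\operatorname{Cov}(U_\pi,U_\pi-\tilde U_\pi)$, and the Cauchy–Schwarz inequality completes (b).

For (c), apply (5). Pairs $s,s'$ in the same block contribute at most $CO/m$ to $\chi$. By (3), the other pairs contribute at most $C\omega$, and in expectation at most $CN^{-1}f^2n\omega=Cf\omega$. Now use Lemma 1(b).

For (d), inequality (5) shows that the covariances of the $\xi_j$ have bounded absolute row sums. This proves the linear bound. By Wick's formula, a fourth joint cumulant of block score coordinates is a fixed linear combination of terms $\operatorname{tr}(A_1KA_2KA_3KA_4K)$ and $u_1^TKA_2KA_3Ku_4$. Take absolute values entrywise and sum over three of the four blocks. Those three factors become vectors with bounded entries or matrices with bounded row sums, and the entries of the remaining factor sum to at most $Ck$. Dividing by $k^2$ and suppressing coordinates,
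$$\sup_j\sum_{j',j'',j'''}|\operatorname{cum}(\xi_j,\xi_{j'},\xi_{j''},\xi_{j'''})|\le C/k .$$
The covariance of two products of block scores is the sum of two products of covariances and one such cumulant. So the covariance matrix of the products also has bounded absolute row sums, which proves the quadratic bound. The same identity gives $M^2\operatorname{Var}\Omega_{11}\ge2\sum_j(\Xi_j)_{11}^2-CM/k$, and Jensen's inequality gives the last claim. □

We next linearize the MLE. The use of Sobolev embedding for uniformity in the parameter follows Bachoc (2014).

**Lemma 3.** *(a) There is a set $\mathcal G$ of designs with $P^*(\pi\notin\mathcal G)\le Ce^{-cm}$ such that $q_{S_\pi}(\phi)\ge cN|\phi-\phi_0|^2$ on $\Theta$ for $\pi\in\mathcal G$. For some constant $c_1>0$, the eigenvalues of $J_n$ and $\bar J$, and those of $J_\pi$ and $\tilde J_\pi$ for $\pi\in\mathcal G$, lie in $[c_1,C]$.*

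*(b) Suppose $q_S(\phi)\ge c|S||\phi-\phi_0|^2$ on $\Theta$. There is a constant $c'>0$ such that, for $1\le\lambda\le c'|S|^{1/2}$, with probability at least $1-Ce^{-c\lambda}$,*
$$|\hat\phi_S-\phi_0|\le C\lambda|S|^{-1/2},\qquad |\hat\phi_S-\phi_0-I_S^{-1}\dot\ell_S|\le C\lambda^2/|S| .$$

**Proof.** The eigenvalues of $K_S(\theta)$ lie in a fixed compact subset of $(0,\infty)$. The formula for Gaussian Kullback–Leibler divergence therefore gives
$$E\{\ell_S(\phi_0)-\ell_S(\phi)\}\ge c\,q_S(\phi). \tag{6}$$

By (3), off-block entries contribute at most $Cn\omega|\phi-\phi_0|^2$ to $q_n(\phi)$. For $b\ge b_0$ it follows that $\sum_jq_{B_j}(\phi)\ge\frac12c_0n|\phi-\phi_0|^2$. For a unit vector $u=(u_\beta,u_\theta)$, define
$$h_j(\phi,u)=\frac1k\Big\{|F_{B_j}u_\beta|^2+\Big\|\int_0^1\partial_{u_\theta}K_{B_j}\big(\theta_0+z(\theta-\theta_0)\big)dz\Big\|_F^2\Big\}.$$
These functions are uniformly bounded and uniformly Lipschitz in $(\phi,u)$. When $u$ is the direction of $\phi-\phi_0$, we have $q_{B_j}(\phi)=k|\phi-\phi_0|^2h_j(\phi,u)$.

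Apply Lemma 1(c) on a sufficiently fine net of fixed size. Outside a set of designs of probability $Ce^{-cm}$, we obtain $m^{-1}\sum_{j\in\pi}h_j\ge M^{-1}\sum_jh_j-c_0/4$ for all $(\phi,u)$. For the remaining designs,
$$q_{S_\pi}(\phi)\ge\sum_{j\in\pi}q_{B_j}(\phi)\ge\tfrac14c_0N|\phi-\phi_0|^2 .$$
Now let $\phi\to\phi_0$ in (6), applied to the full sample, to $S_\pi$, and to sums over blocks. This gives the lower eigenvalue bounds. The upper bounds follow from (5).

For (b), put $R(\phi)=|S|^{-1/2}[\ell_S(\phi)]^\circ$. Its derivatives up to order three are quadratic polynomials in $Z$ with bounded variance. The embedding $W^{1,p+1}(\Theta)\subset C(\Theta)$, Minkowski's inequality and (F2) give
$$\Big\|\sup_\Theta\big(|\nabla R|+\|\nabla^2R\|\big)\Big\|_r\le Cr\qquad(r\ge p+1).$$
Hence the supremum is at most $\lambda$ with probability at least $1-Ce^{-c\lambda}$. On that event, (6) gives
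$$0\le\ell_S(\hat\phi_S)-\ell_S(\phi_0)\le-c|S||\hat\phi_S-\phi_0|^2+\lambda|S|^{1/2}|\hat\phi_S-\phi_0| .$$
This proves the first bound and shows that $\hat\phi_S$ is interior if $c'$ is small. The third derivatives of $E\ell_S$ are $O(|S|)$, so the likelihood equation becomes $0=\dot\ell_S-I_S(\hat\phi_S-\phi_0)+O(\lambda^2)$. Since $\lambda_{\min}(I_S)\ge c|S|$ by (6), the second bound follows. □

The following lemma is the step that improves on the Berry–Esseen rate. For a centered variable $X$ with variance $\sigma_X^2$, define the Hermite remainder
$$\mathcal H(X)=e^{iX}-e^{-\sigma_X^2/2}\big\{1+iX-\tfrac12(X^2-\sigma_X^2)\big\}.$$

**Lemma 4.** *Let $\zeta$ be a standard normal vector. Let $X=u^T\zeta+[\zeta^TA\zeta]^\circ$ and $X'=u'^T\zeta+[\zeta^TA'\zeta]^\circ$, with $A,A'$ symmetric, and put $\varrho=\operatorname{Cov}(X,X')$.*

*(a) $|Ee^{iX}|\le\exp\{-\sigma_X^2/(2+8\|A\|^2)\}$.*

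*(b) Suppose $\sigma_X,\sigma_{X'}\le C\log m$ and $\|A\|,\|A'\|\le C\epsilon\log m$, where $\epsilon\le Cm^{-1/2}$. Then*
$$Ee^{iX}=e^{-\sigma_X^2/2}+O(L\epsilon),\qquad \big|E\,\mathcal H(X)\overline{\mathcal H(X')}\big|\le L(|\varrho|^3+\epsilon^2).$$

**Proof.** In an eigenbasis of $A$, with eigenvalues $\lambda_r$,
$$|Ee^{iX}|=\prod_r(1+4\lambda_r^2)^{-1/4}\exp\Big\{-\frac{u_r^2}{2(1+4\lambda_r^2)}\Big\}.$$
Part (a) follows from $\log(1+x)\ge x/(1+x)$ and $\sigma_X^2=|u|^2+2\|A\|_F^2$.

For complex $z,z'$ with $|z|\|A\|+|z'|\|A'\|<1/2$, put $B=zA+z'A'$ and $w=zu+z'u'$. The Gaussian integral gives
$$Ee^{zX+z'X'}=\exp\sum_{r\ge2}\kappa_r(z,z'),\qquad \kappa_r=\frac{2^{r-1}}r\operatorname{tr}B^r+2^{r-3}w^TB^{r-2}w. \tag{7}$$
Each $\kappa_r$ is homogeneous of degree $r$. For $|z|,|z'|\le1$ we have $|\kappa_r|\le C(\log m)^2(C\epsilon\log m)^{r-2}$, and so
$$\exp\sum_{r\ge3}\kappa_r=1+\kappa_3+O(L\epsilon^2),\qquad |\kappa_3|\le L\epsilon .$$
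This proves the first claim in (b).

For $h$ analytic near the closed unit disc, let $\mathcal Rh=h(1)-h(0)-h'(0)-h''(0)/2$. This functional annihilates monomials of degree below three, and Cauchy's estimate gives $|\mathcal Rh|\le4\sup_{|z|\le1}|h(z)|$. Direct differentiation shows that $\mathcal H(X)=e^{-\sigma_X^2/2}\mathcal R_z\exp(izX+\sigma_X^2z^2/2)$. By (7),
$$E\,\mathcal H(X)\overline{\mathcal H(X')}=e^{-(\sigma_X^2+\sigma_{X'}^2)/2}\,\mathcal R_z\mathcal R_{z'}\Big[e^{\varrho zz'}\big\{1+\kappa_3(iz,-iz')+O(L\epsilon^2)\big\}\Big].$$
Exponential integrability justifies exchanging $\mathcal R$ and $E$.

Consider the three terms in braces. The first contributes $\sum_{r\ge3}\varrho^r/r!$, which is at most $|\varrho|^3e^{|\varrho|}$ in absolute value. Each monomial of $\kappa_3$ has degree at most one in one of the two variables. It therefore survives only when multiplied by $(\varrho zz')^r$ with $r\ge2$, and the second term contributes at most $L\epsilon\varrho^2e^{|\varrho|}$. The third term is analytic and contributes at most $L\epsilon^2e^{|\varrho|}$.

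The prefactor cancels $e^{|\varrho|}$, since $|\varrho|\le(\sigma_X^2+\sigma_{X'}^2)/2$. Finally, $\epsilon\varrho^2\le\epsilon^2+\varrho^4\le\epsilon^2+L|\varrho|^3$. □

We can now expand the conditional characteristic function of the score. Fix $\alpha\in\{1/2,1\}$ and define
$$V_\pi=1(\pi\in\mathcal G)\,J_\pi^{-\alpha}U_\pi-\sqrt f\,\bar J^{-\alpha}\bar U,\qquad \psi(t)=E^*e^{it^TV_\pi}.$$
For a positive semidefinite matrix $J$, let $g(J)$ be obtained by applying $x\mapsto\max(x,c_1/2)^{-\alpha}$ to its eigenvalues. The map $g$ is bounded and Lipschitz, and it equals $J^{-\alpha}$ in a neighborhood of $\bar J$ of fixed radius. Put
$$w(J)=g(J)t,\qquad a(J)=\exp\{-\tfrac12w(J)^TJw(J)\},\qquad \bar w=w(\bar J),\qquad \bar a=a(\bar J).$$
We write $O_1(x)$ for a random variable whose expected modulus is at most $Cx$.

**Proposition 1.** *For $|t|>\log m$, $E|\psi(t)|\le Ce^{-c\log^2m}$. Uniformly for $|t|\le\log m$,*
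$$\psi(t)=E^*a(\tilde J_\pi)-\tfrac12\bar a\,\bar w^T(\Omega-f\bar J)\bar w+O_1(Le_n). \tag{8}$$

**Proof.** Put $X_\pi=1(\pi\in\mathcal G)\,t^TJ_\pi^{-\alpha}U_\pi$ and $Y=\sqrt f\,\bar w^T\bar U$. Then $\psi(t)=e^{-iY}E^*e^{iX_\pi}$. With $\zeta=K(\theta_0)^{-1/2}Z$, the variable $X_\pi$ has the form in Lemma 4, with $\|A\|\le C|t|N^{-1/2}$. For $\pi\in\mathcal G$ its variance is of order $|t|^2$.

*Large $t$.* We have $E|\psi(t)|^2=Ee^{i(X_\pi-X_{\pi'})}$, where the expectation is over the data and both designs. Suppose that $\pi,\pi'\in\mathcal G$ and $O\le c_2m$, for a small constant $c_2$. Since $b\ge b_0$, Lemma 2(c) gives $\operatorname{Var}(X_\pi-X_{\pi'})\ge c|t|^2$. By Lemmas 1(b) and 3(a), the other pairs of designs have probability at most $Ce^{-cm}$. Lemma 4(a) now gives
$$E|\psi(t)|^2\le e^{-c\min(|t|^2,N)}+Ce^{-cm}.$$
As $N\ge cm$, the first claim follows.

*The Hermite remainder.* Let $|t|\le\log m$. Lemmas 4(b) and 2(c) give
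$$E\big|E^*\mathcal H(X_\pi)\big|^2=E\,\mathcal H(X_\pi)\overline{\mathcal H(X_{\pi'})}\le L(E\chi^3+N^{-1})\le Le_n^2 .$$
In the three remaining terms of $e^{iX_\pi}$, replace $(U_\pi,J_\pi)$ by $(\tilde U_\pi,\tilde J_\pi)$. By Lemma 2(b), this costs $O_1(L\delta_\pi)$ for each $\pi\in\mathcal G$, and $E^*\delta_\pi\le C\sqrt f\,\omega$. Designs outside $\mathcal G$ contribute $O_1(Le^{-cm})$. With $a_\pi=a(\tilde J_\pi)$ and $w_\pi=w(\tilde J_\pi)$, we obtain
$$E^*e^{iX_\pi}=E^*a_\pi+iE^*(a_\pi w_\pi^T\tilde U_\pi)-\tfrac12E^*\big\{a_\pi[(w_\pi^T\tilde U_\pi)^2]^\circ\big\}+O_1(Le_n). \tag{9}$$

*The linear term.* Let $h(J)$ be $a(J)$, or an entry of $a(J)w(J)$ or of $a(J)w(J)w(J)^T$. On the bounded range of $\tilde J_\pi$, the function $h$ is Lipschitz with constant $L$. Near $\bar J$ its second derivatives are at most $L$. Hence
$$h(\tilde J_\pi)=h(\bar J)+h'(\bar J)G_\pi+O(L\|G_\pi\|_F^2).$$
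By (2), $E^*h(\tilde J_\pi)=h(\bar J)+O(L/m)$. By Lemma 1(d), the same holds conditionally on the selection of one block or of two compatible blocks. Lemma 2(d) then gives
$$E^*(a_\pi w_\pi^T\tilde U_\pi)=m^{-1/2}f\sum_j\{\bar a\bar w+O(L/m)\}^T\xi_j=\bar aY+O_1(L\sqrt f/m).$$

*The quadratic term.* The last expectation in (9) equals $\sum_{j,j'}[\xi_j^T\Gamma_{jj'}\xi_{j'}]^\circ$, with nonrandom matrices
$$\Gamma_{jj'}=m^{-1}P^*(j,j'\in\pi)\{\bar a\bar w\bar w^T+O(L/m)\}.$$
The scalar $m^{-1}P^*(j,j'\in\pi)$ is $1/M$ if $j=j'$. It is $(f/M)\{1+O(1/m)\}$ for compatible pairs. It is zero for the remaining pairs, of which there are at most $dMm^{d-1}$.

Replace $\Gamma_{jj'}$ by $M^{-1}\{1(j=j')+f\}\,\bar a\bar w\bar w^T$. The sum of the squared changes is at most
$$L\Big\{\frac{M}{(mM)^2}+\frac{M^2f^2}{(mM)^2}+Mm^{d-1}\frac{f^2}{M^2}\Big\}\le Lm^{-d-1}.$$
By Lemma 2(d), the quadratic term is therefore $\bar a(\bar w^T\Omega\bar w+[Y^2]^\circ)+O_1(Lm^{-(d+1)/2})$. Lemma 2(a) gives $EY^2=f\bar w^T\bar J\bar w+O(Lf\omega)$.

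*Centering.* Substitution in (9) yields
$$E^*e^{iX_\pi}=\bar a(1+iY-\tfrac12Y^2)+\big\{E^*a_\pi-\bar a-\tfrac12\bar a\,\bar w^T(\Omega-f\bar J)\bar w\big\}+O_1(Le_n).$$
Multiply by $e^{-iY}$. By (F2), $\|Y\|_3\le L\sqrt f$, so the first term becomes $\bar a+O_1(Lf^{3/2})$. The term in braces has $L^2$ norm at most $L/m$, so it changes by $O_1(L\sqrt f/m)$. Finally, $f^{3/2}\le\sqrt f/m=m^{-(d+1)/2}\le e_n$. This proves (8). □

### 3.3 Exact rate for MLEs using the LHD-based block bootstrap

A Gaussian smoothing argument converts Proposition 1 into bounds on probabilities. For a polynomial $\Pi$, let $\|\Pi\|$ be the Euclidean norm of its coefficients.

**Lemma 5.** *Let $V,W$ be random vectors in $\mathbb R^p$, and put $\psi(t)=E^*e^{it^TV}$. Let $Q$ be a data-dependent signed measure with Fourier transform $\hat Q(t)=e^{-t^T\Sigma_0t/2}\Pi(t)$. Assume that $\Sigma_0$ is nonrandom with eigenvalues in $[c,C]$, and that $\Pi$ has degree at most four, $\Pi(0)=1$ and $E\|\Pi\|\le C$. Suppose that for some $\eta\ge m^{-d}$,*

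*(i) $E|\psi(t)-\hat Q(t)|\le L\eta$ for $|t|\le\log m$;*

*(ii) $E|\psi(t)|\le Ce^{-c\log^2m}$ for $|t|>\log m$;*

*(iii) $P(|W-V|>L\eta)\le L\eta$.*

*Then $E\sup_{A\ \mathrm{convex}}|P^*(W\in A)-Q(A)|\le L\eta$. The same statement holds without conditioning when $Q$ is nonrandom.*

**Proof.** Let $V'=V+m^{-d}\zeta$, where $\zeta$ is an independent standard normal vector. Let $\varphi^*$ be the conditional density of $V'$, and let $\varphi$ be the density of $Q$. Then $|\varphi(x)|\le C\|\Pi\|e^{-c|x|^2}$. Fourier inversion, split at $|t|=\log m$, gives
$$E\sup_x|\varphi^*(x)-\varphi(x)|\le L\eta+Cm^{dp}e^{-c\log^2m}\le L\eta .$$
Both densities integrate to one, so
$$E\int|\varphi^*-\varphi|\le2E\int_{|x|\le\log m}|\varphi^*-\varphi|+2E\int_{|x|>\log m}|\varphi|\le L\eta .$$
By (iii), $|W-V'|\le L\eta$ outside an event of probability $L\eta$. When this inequality holds, the indicators of $W\in A$ and $V'\in A$ can differ only if $V'$ is within $L\eta$ of $\partial A$. By (F3), that neighborhood has $|Q|$-measure at most $L\eta\|\Pi\|$, uniformly in convex $A$. Combining the three bounds proves the lemma. □

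To state the expansion, put $\Sigma=\bar J^{-1}$ and
$$\mu_n=\sqrt f\,(\Sigma\bar U-J_n^{-1}U_n),\qquad \Lambda_0=\Sigma\{\Omega-f\bar J+E^*(G_\pi\Sigma G_\pi)\}\Sigma,\qquad \Lambda=\Sigma-J_n^{-1}+\Lambda_0 .$$
Lemma 2(a) gives
$$E|\mu_n|^2\le Cf\omega. \tag{10}$$
Let $\nu_n$ be the signed measure with Fourier transform $e^{-t^T\Sigma t/2}\Pi_n(t)$, where
$$\Pi_n(t)=it^T\mu_n-\tfrac12t^T\Lambda t+\tfrac18E^*(t^T\Sigma G_\pi\Sigma t)^2 .$$

**Theorem 1.** *Under (B.1)–(B.3), for $b\ge b_0$ and $m\ge m_0$,*
$$E\sup_{A\ \mathrm{convex}}\big|P^*(W^*\in A)-P(W_n\in A)-\nu_n(A)\big|\le Lm^{-1/2}r_n+C\Delta_n^2 .$$

**Proof.** Take $\alpha=1$. Near $\bar J$ we have $a(J)=\exp(-t^TJ^{-1}t/2)$. Use the expansion $(\bar J+G)^{-1}=\Sigma-\Sigma G\Sigma+\Sigma G\Sigma G\Sigma+O(\|G\|^3)$ and $E^*G_\pi=0$. For $|t|\le\log m$, this gives
$$E^*a(\tilde J_\pi)=\bar a\Big\{1-\tfrac12t^T\Sigma E^*(G_\pi\Sigma G_\pi)\Sigma t+\tfrac18E^*(t^T\Sigma G_\pi\Sigma t)^2\Big\}+O(LE^*\|G_\pi\|^3).$$
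By (2), $E^*\|G_\pi\|^3\le Lm^{-1/2}v_n+Ce^{-c\log^2m}$. Let $Q$ have Fourier transform
$$e^{-t^T\Sigma t/2}\Big\{1-\tfrac12t^T\Lambda_0t+\tfrac18E^*(t^T\Sigma G_\pi\Sigma t)^2\Big\}.$$
Proposition 1 verifies (i) and (ii) of Lemma 5 for $V=V_\pi$ and $\eta=e_n+m^{-1/2}v_n$.

For $\pi\in\mathcal G$,
$$W^*-\mu_n-V_\pi=\{\sqrt N(\hat\phi^*-\phi_0)-J_\pi^{-1}U_\pi\}-\sqrt f\,\{W_n-J_n^{-1}U_n\}.$$
By Lemma 3 with $\lambda=\log^2m$, this is at most $LN^{-1/2}$ outside an event of probability $Ce^{-c\log^2m}$. So (iii) holds for $W=W^*-\mu_n$. Since $\mu_n$ depends only on the data and translation preserves convexity,
$$E\sup_A|P^*(W^*\in A)-Q(A-\mu_n)|\le L\eta. \tag{11}$$

Let $\Phi_B$ denote the law $N(0,B)$. Apply Lemma 5 without conditioning to $W=W_n$ and $V=J_n^{-1}U_n$. Its three conditions follow from Lemma 4(b) with $\epsilon=n^{-1/2}$, Lemma 4(a), and Lemma 3(b), respectively. Thus
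$$\sup_A|P(W_n\in A)-\Phi_{J_n^{-1}}(A)|\le L\eta. \tag{12}$$

Now expand the densities in $L^1$, to first order in $\mu_n$ and in $\Sigma-J_n^{-1}$. The first-order terms, together with $Q-\Phi_\Sigma$, form $\nu_n$. Hence
$$\big\|Q(\cdot-\mu_n)-\Phi_{J_n^{-1}}-\nu_n\big\|_{TV}\le C\big\{|\mu_n|^2+|\mu_n|(\|\Omega\|+f+v_n)+\Delta_n^2\big\}.$$
By (10), (2) and Lemma 2(d), the right side has expectation at most $C(e_n+\Delta_n^2)$. Combine this with (11) and (12), and use $\eta\le Cm^{-1/2}r_n$ from (1). □

The boundary, heterogeneity and sampling terms in $\nu_n$ cannot cancel one another. This leads to the main result.

**Theorem 2.** *Under (B.1)–(B.3), for $b\ge b_0$ and $m\ge m_0$,*
$$c\big(\Delta_n+v_n+m^{-d/2}\big)-Lm^{-1/2}\omega\ \le\ E\mathcal D_n^O\ \le\ E\mathcal D_n^C\ \le\ C\min\big\{r_n,\ \Delta_n+Lm^{-1/2}\big\}.$$
*If also $\Delta_n\ge c_*\omega$ for a fixed $c_*>0$, then for all sufficiently large $m$,*
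$$E\mathcal D_n^O\asymp E\mathcal D_n^C\asymp\omega+v_n+m^{-d/2},$$
*with constants that may depend on $c_*$. When $\gamma>d+1$, $\omega$ may be replaced by $1/b$.*

**Proof.** We first show that
$$c\|\Pi_n\|\le\sup_x|\nu_n((-\infty,x])|\le\|\nu_n\|_{TV}\le C\|\Pi_n\|. \tag{13}$$
The upper bound follows from the form of the density. For the lower bound, consider measures with Fourier transform $e^{-t^T\Sigma t/2}\Pi(t)$, where $\Pi$ has degree at most four. The supremum over orthants is continuous in $(\Sigma,\Pi)$, homogeneous in $\Pi$, and positive when $\Pi\ne0$. It is therefore bounded below on the compact set where $\|\Pi\|=1$ and the eigenvalues of $\Sigma$ lie in $[c,C]$.

For symmetric $B$, the average of $(t^TBt)^2$ over the unit sphere is of order $\|B\|_F^2$. So the quartic part of $\Pi_n$ has norm of order $v_n$. The three parts of $\Pi_n$ have different degrees, and hence
$$\|\Pi_n\|\asymp|\mu_n|+\|\Lambda\|+v_n .$$
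By (10) and Lemma 2(d), the quantity $R=E\|\Pi_n\|$ satisfies
$$R\le C\big(\sqrt{f\omega}+\Delta_n+v_n+m^{-d/2}\big).$$
We have $\sqrt{f\omega}\le\min(f+\omega,\,m^{-1/2})$ and $\Delta_n\le C\omega$. Theorem 1 and (13) now give both upper bounds.

For the lower bound, first note that $R\ge cv_n$. Next, $\Lambda-E\Lambda=\Sigma\Omega\Sigma$. By (F2) and Lemma 2(d), with $b\ge b_0$,
$$R\ge cE\|\Lambda-E\Lambda\|\ge cE|\Omega_{11}|\ge cm^{-d/2}\ge cf .$$
Finally, $E\Lambda=\Sigma-J_n^{-1}+O(f+v_n)$, so that
$$\Delta_n\le C\|\Sigma-J_n^{-1}\|\le C(\|E\Lambda\|+f+v_n)\le CR .$$
Thus $R\ge c(\Delta_n+v_n+m^{-d/2})$. By Theorem 1 and (13),
$$E\mathcal D_n^O\ge cR-Lm^{-1/2}r_n-C\Delta_n^2 .$$
The term $C\Delta_n^2\le C\omega\Delta_n$ is absorbed for $b\ge b_0$. The term $Lm^{-1/2}(v_n+m^{-d/2})$ is absorbed for $m\ge m_0$. This proves the lower bound. If $\Delta_n\ge c_*\omega$, the term $Lm^{-1/2}\omega$ is also absorbed for large $m$. □

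**Corollary 1.** *Assume (B.1)–(B.3), $b\ge b_0$ and $n\to\infty$. Then $\mathcal D_n^O\to0$ in probability if and only if*
$$m\to\infty\quad\text{and}\quad\Delta_n\to0 .$$
*The same holds for $\mathcal D_n^C$. In particular, $m\to\infty$ and $m=o(n^{1/d})$ suffice, without (A.3).*

**Proof.** The distances are bounded by one, so convergence in probability is equivalent to convergence in mean. When $m\to\infty$, the equivalence follows from Theorem 2.

Suppose $m$ is bounded along a subsequence. The bootstrap law then has an atom of mass at least $(m!)^{1-d}$. On the other hand, $J_n^{1/2}W_n$ is asymptotically standard normal by (7) and Lemma 3(b) with $\lambda=\log n$, neither of which requires $m$ to be large. Hence $\mathcal D_n^O$ stays away from zero along the subsequence.

Finally, $m=o(n^{1/d})$ implies $b\to\infty$, and so $\Delta_n\le C\omega\to0$. □

The terms $\Delta_n$ and $v_n$ both arise because a subsample and the full sample have different information per observation. Studentization removes them. Define
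$$T_n=I_n(\hat\phi_n)^{1/2}(\hat\phi_n-\phi_0),\qquad T^*=I_{S_\pi}(\hat\phi^*)^{1/2}(\hat\phi^*-\hat\phi_n).$$

**Theorem 3.** *Under (B.1)–(B.3), for $b\ge b_0$ and $m\ge m_0$,*
$$E\sup_{A\ \mathrm{convex}}|P^*(T^*\in A)-P(T_n\in A)|\le L\big(N^{-1/2}+m^{-d/2}+\sqrt{f\omega}\big).$$
*Thus $m\to\infty$ suffices for consistency, even if $b$ stays bounded. If $m\asymp n^{1/(2d-2)}$, the error is $O(n^{-1/4}\log^Cn)$ in every dimension $d\ge2$.*

**Proof.** Take $\alpha=1/2$, and let $\eta$ be the sum in parentheses. For $\pi\in\mathcal G$ we have $a(\tilde J_\pi)=e^{-|t|^2/2}$. Proposition 1 and Lemma 2(d) therefore verify (i) and (ii) of Lemma 5 with $Q=N(0,I_p)$.

The map $\phi\mapsto N^{-1}I_{S_\pi}(\phi)$ is uniformly Lipschitz. So is the square root on matrices with eigenvalues bounded away from zero. By Lemma 3, outside an event of probability $Ce^{-c\log^2m}$,
$$T^*-V_\pi=\bar J^{1/2}\mu_n+\sqrt f\,(\bar J^{1/2}-J_\pi^{1/2})J_n^{-1}U_n+O(LN^{-1/2}).$$
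By (F2), (10), (2) and Lemma 2(a), outside another event of this probability,
$$|\mu_n|\le L\sqrt{f\omega},\qquad |U_n|\le L,\qquad \|J_\pi-\bar J\|\le C\omega+Lm^{-1/2}.$$
Hence $|T^*-V_\pi|\le L\eta$, which verifies (iii).

The argument for (12), with $V=J_n^{-1/2}U_n$, shows that the law of $T_n$ is also within $L\eta$ of $N(0,I_p)$. This proves the bound. For the stated choice of $m$, we have $f\asymp n^{-1/2}$ and $N\asymp n^{1/2}$, so $\eta\le Cn^{-1/4}$. □

## 4 Examples

We consider the covariance family from the simulation study of Liu (2014), on an increasing domain. Let $b$ be an integer, let the inputs be $\{1,\dots,l\}^d$ with $l=mb$, and let
$$K_{ss'}=\sigma^2\exp\Big(-\sum_{a=1}^d|x_{sa}-x_{s'a}|/\theta_a\Big).$$
The parameter set is a compact box on which $\sigma^2$ and all $\theta_a$ are positive. Neighboring inputs in different blocks have correlation $e^{-1/\theta_a}$, so (A.3) fails for every choice of blocks.

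Conditions (B.1)–(B.3) hold whenever $F$ has bounded entries and $\lambda_{\min}(F^TF)\ge cn$. Indeed, $K/\sigma^2$ is a Kronecker product of first-order autoregressive correlation matrices, whose eigenvalues are bounded away from zero. The entries of $K$ and its derivatives decay exponentially, so we may take $\gamma=d+2$ and $\omega\asymp1/b$. For (B.3), each of the entries $\sigma^2$ and $\sigma^2e^{-1/\theta_a}$ occurs at least $n/2$ times, and together they are a bi-Lipschitz function of the covariance parameters.

For a cube of side $b$,
$$\log\det K_B=b^d\log\sigma^2+b^{d-1}(b-1)\sum_a\log(1-e^{-2/\theta_a}).$$
The $(\sigma^2,\theta_1)$ entry of the information is $(2\sigma^2)^{-1}\partial_{\theta_1}\log\det K_B$. Per observation it equals $(1-1/b)\kappa$, where $\kappa\ne0$ does not depend on $b$. Therefore
$$\Delta_n\ge|\kappa|\,(1/b-1/l)\ge|\kappa|/(2b),$$
and the exact order in Theorem 2 applies. Below, optimality is over partitions with $b$ and $m$ above the fixed thresholds of that theorem.

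### 4.1 Constant mean

All the $\Xi_j$ are equal, so $v_n=0$. Since $m^d=n/b^d$,
$$E\mathcal D_n^O\asymp E\mathcal D_n^C\asymp\frac1b+\Big(\frac{b^d}n\Big)^{1/2}.$$
The best order is $n^{-1/(d+2)}$, and it is attained exactly when $b\asymp n^{1/(d+2)}$. This agrees with the block size of Nordman and Lahiri (2004) for variance estimation. A bound containing the Berry–Esseen term $m^{-1/2}$ in addition to $1/b$ could give no better than $n^{-1/(3d)}$.

### 4.2 Linear trend

Take the mean to be $\beta^Tx/l$. This is the linear mean of Liu (2014), rescaled so that the regressors are bounded. The $(\beta_1,\beta_2)$ entry of $\Xi_j$ is
$$\kappa'\,j_1j_2/m^2+(\text{a function of }j_1)+(\text{a function of }j_2),\qquad \kappa'=k^{-1}\mathbf 1^TK_B^{-1}\mathbf 1\ge c .$$
The last two terms have the same sum over every LHD. Also,
$$\operatorname{Var}^*\sum_rr\,\pi_2(r)=m^2(m-1)(m+1)^2/144 .$$
Hence $v_n\ge c/m$. Together with (2), this gives
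$$E\mathcal D_n^O\asymp E\mathcal D_n^C\asymp\frac1b+\frac1m .$$
The best order is now $n^{-1/(2d)}$, and it is attained exactly when $b\asymp m\asymp n^{1/(2d)}$. For $d\ge3$, the block size suited to variance estimation is therefore too large for this model.

## 5 Discussion

The error of the LHD-based block bootstrap has three main sources: block boundaries, unequal information across subsamples, and the finite number of blocks. Their balance determines the optimal block size, which depends on the mean function as well as on the dimension.

The results assume a correctly specified Gaussian model, an increasing domain, and fixed $d$ and $p$. The upper bounds and Corollary 1 need only (B.1)–(B.3). The exact order in Theorem 2 also needs $\Delta_n\ge c_*\omega$, which we verified for the models of Section 4. Theorem 3 is an upper bound only, and it does not assert that the bootstrap improves on the normal approximation to $T_n$.

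Two extensions remain open. The first is to orthogonal array-based designs. In Section 4.2, the term $v_n$ comes from two-factor interactions in the block information, which arrays of strength two average exactly. The second is to fixed-domain asymptotics, where the eigenvalue bound in (B.2) generally fails.
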